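# The one-half barrier of a Separable Augmented Lagrangian Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the best linear rate that a fixed scaling can give to the unrelaxed separable Augmented Lagrangian algorithm. The problems are strongly convex quadratic programs with $p\ge2$ subproblems and $m$ coupling constraints, each constraint block having full row rank. Scaling each subproblem by its Hessian gives the rate $1/2$. We prove that this is optimal only when $p=2$ and the two Hessians coincide. When all subproblems share one scaling, $1/2$ is a lower bound for every problem exactly when $p=2$, or $m=1$ and $p$ is even. As $p\to\infty$, no shared scaling on any problem does better than $\frac12-\frac{1+o(1)}{8p^2}$, uniformly in $m$, and this is sharp whenever $m(p-1)$ is even. For $m=1$ and one parameter per subproblem, the optimal rate of each problem is $\frac12-(1+o(1))\frac{\omega^2}{32}$ as $\omega\to0$, where $\omega$ is the largest share of a subproblem in the total inverse curvature.

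**Keywords:** Augmented Lagrangian, Decomposition, Optimal scaling

## Introduction

The separable Augmented Lagrangian algorithm (SALA) is the form taken by Douglas–Rachford splitting, or by the alternating direction method of multipliers (ADMM), when $p$ subproblems share $m$ resources. Its speed depends on a scaling of the coupling constraints.

Lenoir and Mahey [LM07] report that experiments with a scaling matrix common to all subproblems [DGM05] had suggested that $1/2$ is the best possible rate on quadratic programs. They then give each subproblem its own matrix $\Lambda_i$, a strategy called global scaling. They obtain the rate $1/2$ by taking $\Lambda_i=T_i$, where $T_i$ is the Hessian of the cost of subproblem $i$ as a function of its allocation.

That choice minimizes an upper bound on the rate. We ask what happens when the rate itself is minimized: *is $1/2$ a barrier and, if it is not, how far below it can one go?*

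The closest result we know is due to Iutzeler et al. [IBCH16, Corollary 1]. They prove that $1/2$ is optimal for centralized consensus ADMM, the dual form of SALA, with scalar variables, equal curvatures and a single parameter. Exact optimal parameters on networks are computed in [TGS13, FB17] for particular quadratic costs or preconditionings. The lower bounds of [NLR15, GB17] concern the worst problem of a class, so they do not limit what tuning can achieve on a given problem. Rates below $1/2$ are known for ADMM applied to two strongly convex quadratics [GTSJ15], but in SALA one of the two functions is the indicator of a subspace.

We work throughout with the quadratic programs of section 1 and a fixed scaling. We use no relaxation, since the Peaceman–Rachford variant already has rate zero for $\Lambda_i=T_i$ [LM07]. Section 2 gives a normal form of the iteration matrix.

Section 3 settles when the barrier exists. With global scaling, the Hessians can be improved upon for every problem, except when $p=2$ and $T_1=T_2$. With a common scaling, the bound $1/2$ holds for all problems of a given size if and only if $p=2$, or $m=1$ and $p$ is even.

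Section 4 contains the main estimate, which explains why the barrier is nevertheless observed. For $p\ge100$, every problem and every common scaling have a rate at least
$$\frac12-\frac{1+8/\sqrt p}{8p^2},$$
whatever $m$ and the conditioning. The constant $1/8$ is asymptotically optimal when $m(p-1)$ is even.

Section 5 bounds the best global scaling of a given problem in which no subproblem dominates. We find its exact asymptotic rate for $m=1$. For $m\ge2$ we obtain bounds only. Two examples are given in section 6.

## 1 Quadratic separable problems

Let $p\ge2$ and consider
$$\text{Minimize }\sum_{i=1}^p f_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^p g_i(x_i)=0,$$
where $f_i(x_i)=\frac12x_i^\top Q_ix_i+q_i^\top x_i$ with $Q_i\succ0$, and $g_i(x_i)=G_ix_i-b_i\in\mathbb R^m$ with $G_i$ of rank $m$. The function $y\mapsto\min\{f_i(x_i):g_i(x_i)=y\}$ has Hessian $T_i=(G_iQ_i^{-1}G_i^\top)^{-1}$, which can be any positive definite matrix.

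A *scaling* is a family of positive definite $m\times m$ matrices $\Lambda_i=M_i^\top M_i$. It is *common* if they are all equal. Set
$$C=\sum_iT_i^{-1},\qquad L=\sum_i\Lambda_i^{-1}.$$
Starting from $\sum_iy_i^0=0$, SALA with global scaling performs the steps
$$\begin{aligned}
x_i^{k+1}&=\arg\min_{x_i}\ f_i(x_i)-\langle v^k,g_i(x_i)\rangle+\tfrac12\|g_i(x_i)-y_i^k\|_{\Lambda_i}^2,\\
v^{k+1}&=v^k-L^{-1}\textstyle\sum_ig_i(x_i^{k+1}),\\
y_i^{k+1}&=g_i(x_i^{k+1})+\Lambda_i^{-1}(v^{k+1}-v^k).
\end{aligned}$$
In the variables $s_i=M_iy_i+M_i^{-\top}v$, this is an affine iteration with linear part
$$J=(I-\Pi)P+\Pi(I-P).\tag{1}$$
Here $P$ is block diagonal with blocks $P_i=(I+M_i^{-\top}T_iM_i^{-1})^{-1}$, and $\Pi=N^\top L^{-1}N$ with $N=(M_1^{-1}|\cdots|M_p^{-1})$.

The *rate* $\rho(T,\Lambda)$ is the spectral radius of $J$. It does not depend on the factors $M_i$, since other factors give an orthogonally similar matrix. We study
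$$\rho^*(T)=\inf_\Lambda\rho(T,\Lambda),\qquad\rho_{p,m}=\inf_T\ \inf_{\Lambda\text{ common}}\rho(T,\Lambda).$$
Both are at most $1/2$, because $\Lambda=T$ gives $J=I/2$.

For a family $H$ of $p$ positive definite matrices, define its *largest share*
$$\omega(H)=\min\Big\{\omega:\ H_i^{-1}\preceq\omega\sum_lH_l^{-1}\text{ for all }i\Big\}.$$
A common scaling has $\omega(\Lambda)=1/p$. All symbols $O(\cdot)$ and $o(\cdot)$ below are uniform in the dimensions and the data.

**Remark 1.1.** For $K$ invertible, replacing $(T_i,M_i)$ by $(K^\top T_iK,M_iK)$ changes neither $J$ nor the shares. In particular, $\rho_{p,m}$ is also the best rate of the single-parameter algorithm $\Lambda_i=\lambda I$.

**Remark 1.2.** Exchanging $(\Pi,P)$ with $(I-\Pi,I-P)$ preserves (1). Our results therefore apply also to consensus ADMM with Hessians $T_i^{-1}$ and penalty matrices $\Lambda_i^{-1}$.

## 2 Analysis of the iteration matrix

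### 2.1 A normal form

Let $n=mp$. By simultaneous diagonalization, there are vectors $u_1,\dots,u_n\in\mathbb R^m$ and numbers $r_j>0$, split into $p$ groups $B_i$ of $m$ indices, such that
$$T_i^{-1}=\sum_{j\in B_i}u_ju_j^\top,\qquad\Lambda_i^{-1}=\sum_{j\in B_i}r_ju_ju_j^\top.\tag{2}$$
Given any such representation, set
$$a_j=\frac{r_j-1}{r_j+1}\in(-1,1),\qquad w_j=\sqrt{r_j}\,L^{-1/2}u_j,\qquad W=(w_1|\cdots|w_n).$$
Then $WW^\top=I$. Take for $M_i^{-1}$ the matrix with columns $\sqrt{r_j}u_j$, $j\in B_i$. This gives $\Pi=W^\top W$ and $P=(I-A)/2$, where $A=\operatorname{diag}(a_j)$. Hence
$$J=\tfrac12(I-Y),\qquad Y=RA,\qquad R=I-2W^\top W.\tag{3}$$

The matrix $R$ is an orthogonal reflection, so the eigenvalues of $Y$ have modulus less than $1$. The rate is below $1/2$ if and only if they all lie in the disc $\mathcal D=\{z:|1-z|<1\}$.

The principal minors of $R$ are
$$\det R_S=\det\Big(I-2\sum_{j\in S}w_jw_j^\top\Big).\tag{4}$$
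In particular $R_{jj}=1-2\|w_j\|^2$. From (2) we also get
$$\|w_j\|^2\le\omega(\Lambda),\qquad u_j^\top C^{-1}u_j\le\omega(T).\tag{5}$$

When $\Lambda_i=I$, the vectors $\sqrt p\,w_j$ of each group form an orthonormal basis. Conversely, any orthonormal bases $(e_j)_{j\in B_i}$ and any $a_j\in(-1,1)$ are obtained with $T_i=\sum_{j\in B_i}r_je_je_j^\top$.

### 2.2 Counting real eigenvalues

Write $\nu(X)$ for the number of negative eigenvalues of a symmetric matrix $X$, and set
$$\iota(x)=\nu(A-xR),\qquad\Phi(z)=\sum_j\frac{z+a_j}{z-a_j}\,w_jw_j^\top.$$
Since $A-xR=R(Y-xI)$, the function $\iota$ can jump only at a real eigenvalue of $Y$, and by at most its algebraic multiplicity. It equals $m$ near $-\infty$ and $n-m$ near $+\infty$. This way of counting is standard for indefinite pencils [NN19].

**Assumption 2.1.** *The number $\gamma$ is positive and every eigenvalue of $Y$ has real part at least $\gamma$.*

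By (3), this holds whenever $0<\gamma\le1-2\rho(T,\Lambda)$.

**Lemma 2.1.** *For any $W$ with $WW^\top=I_m$ and any real diagonal $A$,*
$$\det(zI-Y)=\det(zI-A)\det\Phi(z),\tag{6}$$
*and, for $x>0$ different from all the $a_j$,*
$$\iota(x)=\#\{j:a_j<x\}+\nu(\Phi(x))-m.\tag{7}$$
*Under assumption 2.1, no $a_j$ is zero, exactly $m$ are negative, and at most $m$ lie in $(0,\gamma)$.*

*Proof.* We have $zI-Y=zI-A+2W^\top WA$ and $\Phi(z)=I+2WA(zI-A)^{-1}W^\top$, which gives (6). The two Schur complements of
$$\begin{pmatrix}A-xI&W^\top\\W&-I/(2x)\end{pmatrix}$$
are $A-xR$ and $\Phi(x)/(2x)$. Computing the inertia in both ways gives (7).

Under assumption 2.1, $A$ is invertible and $\iota=m$ on $(-\infty,\gamma)$. Thus $\nu(A)=\iota(0)=m$. By (7), at most $2m$ of the $a_j$ are less than $\gamma$. □

## 3 When is one half a barrier?

### 3.1 Placing the eigenvalues one at a time

The next lemma adapts Ballantine's proof [Bal70] of the Fisher–Fuller stabilization theorem [FF58]. We need to let the matrix depend on the diagonal factor, because a global scaling also moves the projector $\Pi$.

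**Lemma 3.1.** *Let $R(a)$ be a real $n\times n$ matrix depending continuously on $a\in(-1,1)^n$. Suppose that for $k=0,\dots,n-1$, the leading principal minor of order $k+1$ of $R(a_1,\dots,a_k,0,\dots,0)$ is nonzero on a dense subset of $(-1,1)^k$. Then $R(a)\operatorname{diag}(a)$ has its spectrum in $\mathcal D$ for some $a$.*

*Proof.* Let $Y_k$ be the leading $k\times k$ block of $R(a)\operatorname{diag}(a)$ at $a=(a_1,\dots,a_k,0,\dots,0)$. Suppose that its spectrum lies in $\mathcal D$, which is vacuous for $k=0$. This condition is open, so we may assume that the minor of order $k+1$ is nonzero. Also $a_1\cdots a_k\ne0$, since $Y_k$ is invertible.

Now let $a_{k+1}=t$. For $t=0$, the eigenvalues of $Y_{k+1}$ are those of $Y_k$ and a simple zero. For small $t$, the former stay in $\mathcal D$ and have a positive product, while the latter becomes a small real number $z(t)$. The determinant of $Y_{k+1}$ is $ta_1\cdots a_k$ times a minor of constant sign. So $z(t)>0$ for one sign of $t$, and then $z(t)\in\mathcal D$. We conclude by induction. □

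### 3.2 Global scaling

**Proposition 3.1.** *If $p=2$ and $T_1=T_2$, then $\rho^*(T)=1/2$. In every other case, $\rho^*(T)<1/2$.*

*Proof.* Let $p=2$ and $T_1=T_2$. By remark 1.1 we may take $T_i=I$. With $M_i=\Lambda_i^{1/2}$, we have $P_i=(I+\Lambda_i^{-1})^{-1}$ and $M_i^{-1}P_iM_i^{-1}=I-P_i$. Therefore
$$\operatorname{tr}J=m+\operatorname{tr}P-2\operatorname{tr}(\Pi P)=m+\operatorname{tr}\big[(I+2L^{-1})(P_1+P_2)\big]-4\operatorname{tr}L^{-1}.$$
Matrix inversion is operator convex, so $P_1+P_2\succeq2(I+L/2)^{-1}$. Moreover $(I+2L^{-1})(I+L/2)^{-1}=2L^{-1}$. Thus $\operatorname{tr}J\ge m$. As $J$ has order $2m$, its spectral radius is at least $1/2$.

In every other case, some $T_i^{-1}$ differs from $C/2$, say for $i=1$. The matrix $K=I-2T_1^{-1/2}C^{-1}T_1^{-1/2}$ is then nonzero, so almost every orthonormal basis satisfies $e_j^\top Ke_j\ne0$ for all $j$. Take $u_j=T_1^{-1/2}e_j$ for $j\le m$, and choose the other $u_j$ arbitrarily subject to the first identity in (2).

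Through (2), every $a\in(-1,1)^n$ now defines a scaling. When $r_j=1$ for $j>k$, formula (4) shows that the leading minor of order $k+1$ of $R$ is $\Delta_k/\det L$, where
$$\Delta_k=\det\Big(C-2u_{k+1}u_{k+1}^\top-\sum_{j\le k}(1+r_j)u_ju_j^\top\Big).$$
This is a polynomial in $r_1,\dots,r_k$, and it is not identically zero:

- If $k<m$, its value at $r_1=\dots=r_k=-1$ is $(e_{k+1}^\top Ke_{k+1})\det C\ne0$.
- If $k\ge m$, its restriction to $r_1=\dots=r_k$ has degree $m$, because $u_1,\dots,u_m$ span $\mathbb R^m$.

Hence lemma 3.1 applies. □

### 3.3 Common scaling

**Proposition 3.2.** *We have $\rho_{p,m}=1/2$ if $p=2$, or if $m=1$ and $p$ is even. In every other case, $\rho_{p,m}<1/2$.*

*Proof.* Take $\Lambda_i=I$. If the spectrum of $Y$ lies in $\mathcal D$, all coefficients of $\det(xI+Y)$ are positive. The coefficient of $x^{n-k}$ is $\sum_{|S|=k}\det R_S\prod_{j\in S}a_j$. By (4), it vanishes for $k=1$ when $p=2$, and for $k=p/2$ when $m=1$ and $p$ is even. This proves the first statement.

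For the second, put $q=p/2$. By (4) and lemma 3.1, it suffices to order the vectors of $p$ orthonormal bases so that no partial sum of the matrices $ee^\top$ has the eigenvalue $q$. If $p$ is odd, $p$ copies of the canonical basis will do, since the partial sums have integer eigenvalues.

Let $p\ge4$ be even and $m\ge2$. Use $p-1$ canonical bases, and one basis containing a vector $f$ with no zero coordinate. List $f$ first, then all copies of the first canonical vector, then all copies of the second, and so on. The remaining vectors come last. Once they are reached, the partial sums are at least $(p-1)I\succ qI$.

Before that, a partial sum is $ff^\top+\operatorname{diag}(d)$, where the $d_l$ are integers and all but at most one belong to $\{0,p-1\}$. If some $d_l$ equals $q$, then
$$\det(ff^\top+\operatorname{diag}(d)-qI)=f_l^2\prod_{l'\ne l}(d_{l'}-q)\ne0.$$
Otherwise this determinant is a nonzero multiple of $1+\sum_lf_l^2/(d_l-q)$. Each $1/(d_l-q)$ is at least $-1$, strictly so when $d_l\in\{0,p-1\}$. Such an $l$ exists because $m\ge2$, so the last expression is positive. □

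## 4 A dimension-free bound on the rate

### 4.1 A trace inequality

The matrix $Y$ is not normal in general, and $A$ may be indefinite. We compare $Y$ with a larger matrix of the same form whose diagonal factor is positive, and whose spectrum is therefore real.

**Lemma 4.1.** *Under assumption 2.1, let $0<\delta<\gamma$, $\tau=\sqrt\delta$, and*
$$\psi(z)=1+\delta-z-\frac\delta z=\frac{(1-z)(z-\delta)}z.$$
*Then*
$$\sum_{j:\,a_j<\delta}R_{jj}\,\psi(a_j)\le m(1-\tau)^2.$$

*Proof.* Let $z_l$ be the eigenvalues of $Y$. Since $Y^{-1}=A^{-1}R$ and $\operatorname{tr}R=n-2m$,
$$\sum_l\psi(z_l)=2m(1+\delta)+\sum_jR_{jj}\psi(a_j).\tag{8}$$
Using $\psi(\delta)=\psi(1)=0$ and (7), we have
$$\mathcal I:=-\int_\delta^1\psi'(x)\iota(x)\,dx=\sum_{a_j\ge\delta}\psi(a_j)-\int_\delta^1\psi'(x)\,\nu(\Phi(x))\,dx.\tag{9}$$

*Step 1: a lower bound on $\mathcal I$.* The jumps $\sigma(x)$ of $\iota$ all occur in $(\delta,1)$ and add up to $n-2m$. Integration by parts gives $\mathcal I=\sum_x\sigma(x)\psi(x)$.

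The function $1+\delta-\psi(z)=z+\delta/z$ has positive real part at every eigenvalue, and $\sigma(x)$ is at most the multiplicity of $x$. Hence
$$n(1+\delta)-\sum_l\psi(z_l)\ \ge\ \sum_x\sigma(x)\big(1+\delta-\psi(x)\big)=(n-2m)(1+\delta)-\mathcal I.$$
With (8), this gives
$$\sum_jR_{jj}\psi(a_j)\le\mathcal I.\tag{10}$$

*Step 2: moving the poles.* For each $j$ with $a_j<\delta$, choose $\theta_j\in(0,1)$ so that
$$h_j(x)=(1-\theta_j)\frac{1-a_j}{1-x}-\theta_j\frac{\delta-a_j}{x-\delta}$$
vanishes at $\tau$. This is possible because $\delta<\tau<1$. The function $h_j$ is increasing on $(\delta,1)$.

Replace the pair $(a_j,w_j)$ by the two pairs $(\delta,\sqrt{\theta_j}\,w_j)$ and $(1,\sqrt{1-\theta_j}\,w_j)$, and mark the resulting objects with a tilde. We still have $\tilde W\tilde W^\top=I$, so (7), (8) and (9) hold for them. A direct computation gives
$$\Phi(x)-\tilde\Phi(x)=\sum_{a_j<\delta}\frac{2x\,h_j(x)}{x-a_j}\,w_jw_j^\top.$$
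Thus $\nu(\Phi)\ge\nu(\tilde\Phi)$ on $(\delta,\tau)$, where $\psi'>0$, and $\nu(\Phi)\le\nu(\tilde\Phi)$ on $(\tau,1)$, where $\psi'<0$. The new poles are zeros of $\psi$, so (9) yields
$$\mathcal I\le\tilde{\mathcal I}.\tag{11}$$

*Step 3: an upper bound on $\tilde{\mathcal I}$.* The matrix $\tilde Y$ is similar to the symmetric matrix $\tilde A^{1/2}\tilde R\tilde A^{1/2}$. Its eigenvalues $\tilde z_l$ are therefore real, with moduli in $[\delta,1]$, and exactly $m$ are negative.

Congruence by $\tilde A^{-1/2}$ shows that $\tilde\iota(x)=\#\{l:0<\tilde z_l<x\}$ for $x>0$. Hence $\tilde{\mathcal I}=\sum_{\tilde z_l>0}\psi(\tilde z_l)$. On the negative axis, $\psi\ge(1+\tau)^2$. Applying (8) to $\tilde Y$, we get
$$\tilde{\mathcal I}\le2m(1+\delta)-m(1+\tau)^2+\sum_{a_j\ge\delta}R_{jj}\psi(a_j)=m(1-\tau)^2+\sum_{a_j\ge\delta}R_{jj}\psi(a_j).$$
Combining this with (10) and (11) proves the lemma. □

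### 4.2 The lower bound

In lemma 4.1, the terms with $0<a_j<\delta$ may be negative. We control them with a Schur form argument of the kind used by Kahan [Kah75].

**Lemma 4.2.** *Suppose that no $a_j$ is zero. Let $d_j>0$ and $D=\operatorname{diag}(\operatorname{sign}(a_j)d_j)$. If the real parts of the eigenvalues of $DR$ lie in an interval $\mathcal K$, then*
$$\sum_j\operatorname{dist}(D_{jj}R_{jj},\mathcal K)^2\le8\sum_{a_j<0<a_k}d_jd_k\langle w_j,w_k\rangle^2.$$

*Proof.* The matrix $Z=|D|^{-1/2}DR|D|^{1/2}$ has entries $\operatorname{sign}(a_j)\sqrt{d_jd_k}R_{jk}$. The right-hand side is $\|S\|_F^2$, where $S$ is the skew-symmetric part of $Z$.

Write a Schur form $Z=V(\Delta+F)V^*$, with $\Delta$ diagonal and $F$ strictly upper triangular. The symmetric part of $Z$ differs from $V(\operatorname{Re}\Delta)V^*$ by a matrix of squared Frobenius norm $\|F\|_F^2/2\le\|S\|_F^2$. The diagonal entries of $V(\operatorname{Re}\Delta)V^*$ lie in $\mathcal K$, and the result follows. □

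**Lemma 4.3.** *Under assumption 2.1, suppose that $\|w_j\|^2\le\omega\le1/100$ whenever $a_j<\gamma$. Then*
$$\gamma\le\tfrac14\,\omega^2(1+8\sqrt\omega).$$

*Proof.* Put $d_j=\gamma/|a_j|$. Then $DR=\gamma Y^{-1}$, and we may take $\mathcal K=[0,1]$ in lemma 4.2. Define
$$e_j=(1-2\omega)d_j\ \text{ if }a_j<0,\qquad e_j=\big((1-2\omega)d_j-1\big)_+\ \text{ if }a_j>0.$$
Let $E_-$ and $E_+$ be the Euclidean norms of these two families. If $e_j>0$, then $a_j<\gamma$, so $\|w_j\|^2\le\omega$ and $\operatorname{dist}(D_{jj}R_{jj},\mathcal K)\ge e_j$.

Set $\kappa=8\omega/(1-2\omega)^2$. Recall that exactly $m$ of the $a_j$ are negative and that $\sum_k\langle w_j,w_k\rangle^2=\|w_j\|^2$. Lemma 4.2 and the Cauchy–Schwarz inequality give
$$E_-^2+E_+^2\le\frac8{(1-2\omega)^2}\sum_{a_j<0<a_k}e_j(1+e_k)\langle w_j,w_k\rangle^2\le\kappa E_-(\sqrt m+E_+).$$
Maximizing over $E_-$, we get $E_+\le\frac\kappa2(\sqrt m+E_+)$. Since $\omega\le1/100$, this implies $E_+\le5\omega\sqrt m$.

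Now set $s=\sqrt\omega$ and $\eta=5s/2$, and apply lemma 4.1 with $\delta=(1-2\omega)\gamma/(1+\eta)$. Each negative $a_j$ contributes at least $(1-2\omega)(1+\tau)^2$. If $0<a_j<\delta$, then
$$-R_{jj}\psi(a_j)\le\frac\delta{a_j}-1=\frac{e_j-\eta}{1+\eta}\le\frac{e_j^2}{4\eta}.$$
Dividing by $m$, we obtain
$$(1-2\omega)(1+\tau)^2-\frac{25\omega^2}{4\eta}\le(1-\tau)^2,\qquad\text{that is,}\qquad\tau\le\frac\omega2\Big((1+\tau)^2+\frac54s\Big).$$
As $\tau<1$ and $s\le0.1$, this first gives $\tau\le2.07\,\omega$. Substituting back gives $\tau\le\frac\omega2(1+1.7s)$. Finally,
$$\gamma=\frac{\tau^2(1+\eta)}{1-2\omega}\le\frac{\omega^2}4\cdot\frac{(1+1.7s)^2(1+2.5s)}{1-2s^2}\le\frac{\omega^2}4(1+8s).$$
The last inequality holds at $s=0$ and $s=0.1$, and in between by convexity. □

**Proposition 4.1.** *For every $m$, every $T$ and every scaling with $\omega=\omega(\Lambda)\le1/100$,*
$$\rho(T,\Lambda)\ge\frac12-\frac{\omega^2}8(1+8\sqrt\omega).$$
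*In particular, $\rho_{p,m}\ge\frac12-\frac{1+8/\sqrt p}{8p^2}$ for all $m$ and all $p\ge100$.*

*Proof.* If $\rho<1/2$, apply lemma 4.3 with $\gamma=1-2\rho$, using (5). □

### 4.3 Sharpness

The bound is asymptotically attained with three values of $a_j$: one close to $1$, one slightly negative, and one positive and much smaller still.

**Lemma 4.4.** *Consider a sequence of scaled problems in which the $a_j$ take three values $\alpha$, $-t$ and $t^2$, the value $-t$ occurring exactly $m$ times. Suppose that the sums of $w_jw_j^\top$ over the three classes are $cI$, $\varepsilon cI$ and $cI$ respectively, with $c>0$. If $t\to0^+$, $\alpha\to1$ and $\varepsilon/t\to\beta\in(4,\infty)$, then eventually $\rho\le(1-t^2)/2$.*

*Proof.* Here $\Phi$ is a scalar function times $I$. In (6), the factor $(z+t)^m$ cancels. So every eigenvalue of $Y$ is $\alpha$, $t^2$, or a root of
$$\chi(z)=2(z+t)(z^2-\alpha t^2)+\varepsilon(z-t)(z-\alpha)(z-t^2).$$
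Coefficientwise,
$$t^{-3}\chi(t\zeta)\longrightarrow(\zeta-1)\big(2\zeta^2-(\beta-4)\zeta+2\big),$$
and the three roots of the limit have positive real parts. For some $c'>0$, the roots of $\chi$ therefore eventually satisfy $|1-z|\le1-c't\le1-t^2$. The bound $|1-z|\le1-t^2$ also holds for $z=t^2$, and eventually for $z=\alpha$. □

**Proposition 4.2.** *As $p\to\infty$, uniformly over all $m$ such that $m(p-1)$ is even,*
$$\rho_{p,m}=\frac12-\frac{1+o(1)}{8p^2}.$$

*Proof.* By proposition 4.1, only the upper bound remains. Fix $\beta>4$ and take
$$\Lambda_i=I,\qquad\varepsilon=\frac2{p-1},\qquad t=\frac\varepsilon\beta,\qquad\alpha=1-t.$$
Give the value $-t$ to all indices of the last subproblem.

If $p$ is odd, give $\alpha$ to half of the other subproblems and $t^2$ to the other half.

If $m$ is even, split $\mathbb R^m$ into orthogonal planes. For subproblem $i\le p-1$, in each plane, give $\alpha$ to the unit vector of angle $\pi i/(p-1)$ and $t^2$ to a unit vector orthogonal to it.

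In both cases lemma 4.4 applies with $c=(p-1)/(2p)$. Thus $\rho_{p,m}\le\frac12-\frac2{\beta^2(p-1)^2}$ for large $p$. Let $\beta$ decrease to $4$. □

## 5 Best global scaling of a given problem

A global scaling may have a large share $\omega(\Lambda)$ even when all subproblems are identical. We now bound the rate of all scalings at once in terms of the problem alone. In this section, $\omega=\omega(T)$.

### 5.1 Any number of coupling constraints

**Proposition 5.1.**

i) *If $\omega<1/2$, then $\rho^*(T)\ge\frac12-\frac\omega{1-2\omega}$.*

ii) *As $m\omega\to0$, we have $\rho^*(T)\ge\frac12-(1+o(1))\frac{\omega^2}8$.*

iii) *If the $T_i$ are multiples of one matrix, then $\rho^*(T)\le\frac12-(1-o(1))\frac{\omega^2}{32}$ as $\omega\to0$.*

*Proof.* For i) and ii), consider a scaling with $\gamma=1-2\rho(T,\Lambda)>0$.

i) Order the indices so that $r_1\le\dots\le r_n$. For positive semidefinite $X,X'$ with invertible sum, the quantity
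$$\operatorname{tr}[X(X+X')^{-1}]=m-\operatorname{tr}[X'(X+X')^{-1}]$$
is nondecreasing in $X$ and nonincreasing in $X'$. Take $X=\sum_{j\le k}r_ju_ju_j^\top$ and $X'=L-X$, and then replace every $r_j$ by $r_k$. With (5), this gives
$$\sum_{j\le k}\|w_j\|^2\le\sum_{j\le k}u_j^\top C^{-1}u_j\le k\omega.$$
The negative $a_j$ are the first $m$, and their moduli are nonincreasing. Let $\bar a>0$ be the mean of these moduli. Summation by parts gives $\sum_{j\le m}|a_j|\|w_j\|^2\le m\omega\bar a$.

Apply lemma 4.2 with $D=A$ and $\mathcal K=[\gamma,1]$, which is allowed since $AR=Y^\top$:
$$\sum_{j\le m}\big(\gamma+|a_j|-2|a_j|\|w_j\|^2\big)_+^2\le8\sum_{j\le m}|a_j|\|w_j\|^2\le8m\omega\bar a.$$
By convexity, the left side is at least $m(\gamma+(1-2\omega)\bar a)^2\ge4m\gamma(1-2\omega)\bar a$. Hence $\gamma\le2\omega/(1-2\omega)$.

ii) Only $m$ of the $r_j$ are less than $1$, so $L\succeq(1-m\omega)C$ by (5). Put $\gamma'=\min(\gamma,\omega)$. If $a_j<\gamma'$, then
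$$\|w_j\|^2=r_j\,u_j^\top L^{-1}u_j\le\frac{1+\omega}{1-\omega}\cdot\frac\omega{1-m\omega}=(1+o(1))\,\omega.$$
Lemma 4.3 gives $\gamma'\le(1+o(1))\omega^2/4$. This is eventually less than $\omega$, so $\gamma'=\gamma$.

iii) By remark 1.1, take $T_i^{-1}=c_iI$ with $\sum_ic_i=1$ and $c_1=\omega$. Fix $\beta>4$ and let $t=\omega/\beta$. Choose $\Lambda_i^{-1}=\ell_iI$ with
$$\ell_1=\frac{1-t}{1+t}\,c_1,\qquad\ell_i=\frac{1+t^2}{1-t^2}\,c_i\quad(i\ge3),\qquad\ell_2=\sum_{i\ge3}\ell_i.$$
The $a_j$ equal $-t$ in subproblem 1 and $t^2$ in the subproblems $i\ge3$. Their value $\alpha$ in subproblem 2 tends to $1$, since $\ell_2/c_2\ge(1-2\omega)/\omega$. Moreover $\varepsilon=\ell_1/\ell_2\sim\omega$. Lemma 4.4 gives $\rho\le\frac12-\frac{\omega^2}{2\beta^2}$ for small $\omega$, and we let $\beta$ decrease to $4$. □

### 5.2 One coupling constraint

**Proposition 5.2.** *If $m=1$, then as $\omega\to0$,*
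$$\rho^*(T)=\frac12-(1+o(1))\frac{\omega^2}{32}.$$

*Proof.* The upper bound is proposition 5.1 iii). For the lower bound, normalize $C=1$ and put $c_j=1/T_j\le\omega$ and $\ell_j=r_jc_j$. Consider a scaling with $\gamma=1-2\rho>0$. By proposition 5.1 i), $\gamma=O(\omega)$.

By lemma 2.1, at most two indices lie outside $\mathcal G=\{j:a_j\ge\gamma\}$. They have $\ell_j=O(\omega)$. Exactly one of them has $a_j<0$, and for that index $\ell_j\le\omega$.

On the imaginary axis,
$$\Phi(\mathrm iy)=\frac1L\sum_j\ell_j\,\frac{y^2-a_j^2-2\mathrm ia_jy}{y^2+a_j^2}.$$
As $y$ goes from $0$ to $\infty$, this function goes from $-1$ to $1$. In the quotient given by (6), all $n$ roots of the numerator and $n-1$ roots of the denominator lie in the right half-plane. The remaining root is negative. So the argument of $\Phi(\mathrm iy)$ changes by $-\pi$, and equals $\pi/2$ at some $y>0$. Fix this $y$: there $\operatorname{Re}\Phi=0$ and $\operatorname{Im}\Phi>0$.

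For $j\in\mathcal G$ let $\mu_j=\ell_ja_j/(y^2+a_j^2)$, and set
$$\mu=\sum_{\mathcal G}\mu_j,\qquad X=y^2\sum_{\mathcal G}\frac{\mu_j}{a_j},\qquad X'=\sum_{\mathcal G}\mu_ja_j.$$
Since $|a|y/(y^2+a^2)\le1/2$, the inequality $\operatorname{Im}\Phi>0$ gives
$$y\mu\le\omega/2.\tag{12}$$
The equation $\operatorname{Re}\Phi=0$ gives $X-X'=O(\omega)$, while $X+X'=\sum_{\mathcal G}\ell_j\ge1-2\omega$. Hence $X\ge\frac12-O(\omega)$ and $X'=(1+O(\omega))X$. Also $X\le y^2\mu/\gamma$, so $\gamma\mu\le(y\mu)^2/X=O(\omega^2)$.

The function $a\mapsto2a/(1+a)$ is $2$-Lipschitz on $[0,1]$ and bounded above by $\sqrt a$. For $j\in\mathcal G$ we deduce
$$c_j=\mu_j\Big(\frac{y^2}{a_j}+a_j\Big)\frac{1-a_j}{1+a_j}\le\mu_j\Big(\frac{y^2}{a_j}-a_j+\frac{2a_j}{1+a_j}\Big)\le\mu_j\Big(\frac{y^2}{a_j}-a_j+\sqrt{a_j-\gamma}+2\gamma\Big).$$
Summing over $\mathcal G$ gives $\sum_{\mathcal G}\mu_j\sqrt{a_j-\gamma}\ge1-O(\omega)$. By the Cauchy–Schwarz inequality,
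$$1-O(\omega)\le X'\sum_{\mathcal G}\mu_j\Big(1-\frac\gamma{a_j}\Big)=(1+O(\omega))\,X\Big(\mu-\frac{\gamma X}{y^2}\Big)\le(1+O(\omega))\frac{y^2\mu^2}{4\gamma}.$$
With (12), we conclude that $\gamma\le(1+O(\omega))\,\omega^2/16$. □

**Remark 5.1.** For $p$ identical subproblems and $m=o(p)$, the gain $\frac12-\rho^*(T)$ is thus of exact order $p^{-2}$. The asymptotic constant is $1/32$ for $m=1$. For $m\ge2$, we have only shown that it lies between $1/32$ and $1/8$.

## 6 Some examples

### 6.1 First example: one parameter can beat the Hessians

Take $p=3$, $m=1$, $T=(570,20,31)$ and the single parameter $\lambda=30$. Then $a=(9/10,\,-1/5,\,1/61)$. By (4), the eigenvalues of $Y$ are the roots of
$$9150z^3-2185z^2+514z-27.$$
They are approximately $0.066$ and $0.086\pm0.193\,\mathrm i$. The rate is about $0.467$, whereas scaling each subproblem by its exact Hessian gives $0.5$. By proposition 3.2, no such example exists with one constraint and an even number of subproblems.

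### 6.2 Second example: a dominant subproblem

For any $p$ and $m$, take
$$T_1=\epsilon^3I,\quad\Lambda_1=\epsilon^2I,\qquad T_i=I,\quad\Lambda_i=\epsilon I\quad(i\ge2).$$
As $\epsilon\to0$, both $A$ and $R$ tend to $\operatorname{diag}(-I,I,\dots,I)$. So $Y\to I$ and the rate tends to $0$. Here both $\omega(T)$ and $\omega(\Lambda)$ tend to $1$, which shows that the lower bounds of sections 4 and 5 need some restriction on the shares. A similar benefit from strong heterogeneity is known for optimized Schwarz methods [GD15].
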